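# A LINESEARCH METHOD THAT REACHES THIRD-ORDER CRITICAL POINTS WITHOUT THIRD DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Gould, Lucidi, Roma and Toint showed that a linesearch along one well-chosen direction per iteration has only second-order critical limit points, provided the objective is $C^2$ and its level set is compact. We give a deterministic, parameter-free method that keeps this guarantee and whose limit points are *third-order* critical if the objective is $C^3$. It uses only function values, gradients and Hessians.

If the objective is $C^\infty$, again with a compact level set, then for every $\delta>0$ the method needs $O(\varepsilon^{-1-\delta})$ iterations to find an approximate third-order point. At this point the gradient norm is at most $\varepsilon^3$, no Hessian eigenvalue is below $-\varepsilon^2$, and the third derivative is $O(\varepsilon)$ along unit directions of curvature at most $\varepsilon^2$. No convexity, nondegeneracy or Łojasiewicz inequality is assumed, but the constants depend on the objective and its dimension. For bounds uniform over starting points in the level set, the exponent 1 cannot be lowered within a class that contains our method and every method for which the objective decreases monotonically along each step.

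*Keywords:* Linesearch algorithms; Negative curvature; Third-order critical points; Worst-case complexity; Near-critical values

## 1. INTRODUCTION

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is at least twice continuously differentiable and the starting point lies in a compact level set $\Omega=\{x: f(x)\le \bar f\}$. We write $g(x)$, $H(x)$ and, when it exists, $T(x)$ for the first three derivatives, and $T[u]^3$ for $T[u,u,u]$. A point is *second-order critical* if $g=0$ and $H\succeq0$ there. It is *third-order critical* if, in addition, $T[u]^3=0$ for all $u\in\ker H$. Every local minimizer of a $C^3$ function is third-order critical.

The algorithm of Gould, Lucidi, Roma and Toint [9] searches along either a Newton-type direction or a direction of negative curvature. Their Theorem 3.1 states that its limit points are second-order critical. The theorem gives no rate, and it allows convergence to degenerate saddles. For example, take $f(x)=x^3+x^4$, $x_0=1/10$ and the admissible direction $-g$. The iterates stay positive and tend to $0$, where $T=6$.

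We strengthen the theorem in both respects. For a fixed constant $\Lambda$, call $x$ an *$\varepsilon$-critical point* if

$$\|g(x)\|\le\varepsilon^3,\qquad H(x)\succeq-\varepsilon^2I,\qquad |T(x)[u]^3|\le\Lambda\,\big(u^TH(x)u+\varepsilon^2\big)^{1/2}\quad\text{for all }\|u\|=1. \tag{1.2}$$

With $\varepsilon=0$, these conditions imply third-order criticality. We prove the following for a single algorithm, which is given neither $\varepsilon$ nor any smoothness information.

- Its limit points are second-order critical if $f\in C^2$, and third-order critical if $f\in C^3$.
- Let $f\in C^r$ with $r\ge4$, and let the Hessian have nullity at most $m$, where $1\le m\le n$, at the second-order critical points in $\Omega$. Then (1.2) is reached in $O(\varepsilon^{-\kappa})$ iterations, where
$$\kappa=\min\Big\{4,\ 1+\frac{3(m-1)}{r-1}\Big\}. \tag{1.3}$$
The choice $m=n$ is always allowed, so the bound is $O(\varepsilon^{-1-\delta})$ if $f\in C^\infty$.
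- If $f$ is real analytic, the whole sequence converges.

Much has been proved since [9]. Complexity bounds for negative curvature methods were obtained by Royer and Wright [14] and by Curtis and Robinson [7]. He and Zhang [11] recently improved them under Lipschitz third derivatives, still using only gradients and Hessians. Anandkumar and Ge [2] obtained third-order limit points with a randomized method that evaluates $T$ and assumes it to be Lipschitz; an adaptive variant is given in [19]. They also showed that the corresponding fourth-order problem is NP-hard. Regularization methods with derivatives up to order $p$ are studied in [3, 6], and for criticality of order three they rely on global minimization of polynomials.

The table shows the accuracy guaranteed at some iterate among the first $k$. The precise third-order measure varies between papers.

| Method | Highest derivative used | Gradient | Negative curvature | Third order |
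|---|---|---|---|---|
| Linesearch [14] | 2 | $k^{-2/3}$ | $k^{-1/3}$ | none |
| Anandkumar and Ge [2] | 3 | $k^{-2/3}$ | $k^{-1/3}$ | $k^{-1/4}$ |
| He and Zhang [11], up to logarithms | 2 | $k^{-3/4}$ | $k^{-1/2}$ | none |
| Regularization methods [3, 6] | $p\ge3$ | $k^{-p/(p+1)}$ | $k^{-(p-1)/(p+1)}$ | $k^{-(p-2)/(p+1)}$ |
| This paper, $f\in C^\infty$, $\Omega$ compact | 2 | $k^{-3+\delta}$ | $k^{-2+\delta}$ | $k^{-1+\delta}$ |

The first four rows need finitely many Lipschitz derivatives and no compactness. The constant in the last row depends on $f$ and may grow rapidly with $n$. There is thus no conflict with the lower bounds of [5], whose examples grow in dimension with the accuracy.

For a fixed function, classical bounds can be refined from $O$ to $o$ with the same exponent [10]. Other rates are known under a Łojasiewicz inequality [18], which a $C^\infty$ function need not satisfy. In fixed dimension, the trapping algorithms of [17] find a first-order point of accuracy $\tau$ on a cube with about $\tau^{-(n-1)/r}$ function values. Their gradient exponent is better than ours when $r$ is large compared with $n$. However, they explore the boundaries of whole regions instead of searching along lines, and the bound concerns first-order points only. Our optimality statement is confined to the descent methods of Section 5.

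Several ingredients come from earlier work.

- Searching in both senses of a direction under third-order smoothness, and extracting a descent direction from the failure of a method designed for convex problems, are ideas of [4].
- Our Newton-type procedure is a variation on the local-norm schemes of [11, 13]. For the first two conditions in (1.2), the exponent 4 in (1.3) is, up to logarithms, that of [11].
- Examining $T$ on nested eigenspaces of $H$ is due to [2]. Approximating tensors by differences [8] and reducing them to matrix slices [12] are established devices.
- The iteration count rests on Yomdin's theorem on near-critical values [15, 16].

Section 2 presents the algorithm and Section 3 proves the main theorem. The directions are constructed in Section 4, and Section 5 contains the lower bound.

## 2. THE MULTISCALE LINESEARCH ALGORITHM

Norms are Euclidean, or the induced norms on multilinear forms. We call the numbers $1,\frac12,\frac14,\dots$ *dyadic*. Let $L\ge1$ bound, within distance 1 of $\Omega$, the norms of those derivatives of orders 2, 3 and 4 that are assumed to be continuous. For $j=2,3$ and $f\in C^j$, put

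$$\omega_j(t)=\max\{\|\nabla^jf(y)-\nabla^jf(x)\| : x\in\Omega,\ \|y-x\|\le\min(t,1)\}.$$

Then $\omega_j(t)\to0$ as $t\to0$, and $\omega_3(t)\le Lt$ if $f\in C^4$. A subscript $k$ on $f,g,H,T$ denotes evaluation at $x_k$.

The algorithm maintains a dyadic scale $\rho_k$. At each iteration it obtains either a Newton-type step $s_k$ or a finite set $P_k$ of search directions, subject to the following requirements.

**CONDITION 1** *When a step $s_k$ is returned, $H_k\succeq-\rho_k^2I$ and, with $M_k=H_k+2\rho_k^2I$,*

$$g_k^TM_k^{-1}g_k\le\frac{\rho_k^4}{64},\qquad \|s_k\|\le\rho_k,\qquad \|g(x_k+s_k)\|\le\rho_k^3,\qquad f(x_k+s_k)\le f_k-\|s_k\|^4 .$$

**CONDITION 2** *When a set $P_k$ is returned, every $p\in P_k$ satisfies $\|p\|\le\rho_k$ and $p^TH_kp\le\rho_k^4$. Moreover:*

*(a) Some $p\in P_k$ satisfies $p^TH_kp\le-\rho_k^4$ or $|g_k^Tp|\ge a(\rho_k)\rho_k^4$, where $a(\cdot)$ is a positive function independent of $k$.*

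*(b) If $f\in C^4$ and $a_*=1/(1000L)$, some $p\in P_k$ satisfies*

$$p^TH_kp\le-\rho_k^4\qquad\text{or}\qquad |g_k^Tp|\ge a_*\rho_k^4\qquad\text{or}\qquad |T_k[p]^3|\ge24L\rho_k^4 .$$

These conditions place no further restriction on $f$. Section 4 shows how to meet them with at most five directions, without knowing $L$ or evaluating $T$.

### 2.1. Multiscale Linesearch Algorithm

**Step 0. Start.** Take $x_0\in\Omega$, $\rho_0=1$ and $k=0$.

**Step 1. Directions.** Obtain either $P_k$ or $s_k$. Go to Step 2 in the first case and to Step 3 in the second.

**Step 2. Two-sided linesearch.** Find the largest dyadic $\alpha$ for which some $p\in P_k\cup(-P_k)$ satisfies

$$f(x_k+\alpha p)\le f_k-\alpha^4\rho_k^4. \tag{2.1}$$

Set $x_{k+1}=x_k+\alpha p$ and $\sigma_k=\rho_k$, and go to Step 5.

**Step 3. Probing.** Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M_k$, with orthonormal eigenvectors $v_i$, and let $V_i=\operatorname{span}(v_1,\dots,v_i)$. For each $i$ with $\mu_i\le1$:

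- let $t_i$ be the smallest dyadic number with $t_i^2\ge\mu_i$;
- let $w_i$ maximize $|w^T(H(x_k+t_iv_i)-H_k)w|$ over unit vectors $w\in V_i$;
- for the six vectors $u\in\{\pm v_i,\ \pm\frac12(v_i+w_i),\ \pm\frac12(v_i-w_i)\}$, test whether

$$f(x_k+t_iu)\le f_k-t_i^4. \tag{2.2}$$

If a test succeeds, set $x_{k+1}=x_k+t_iu$ and $\sigma_k=t_i$, and go to Step 5. If none does, go to Step 4.

**Step 4. Newton-type step.** Set $x_{k+1}=x_k+s_k$ and $\rho_{k+1}=\rho_k/2$. Increase $k$ by one and return to Step 1.

**Step 5. Enlarging the scale.** Set $\rho_{k+1}=\min(1,2\sigma_k)$. Increase $k$ by one and return to Step 1.

We call $k$ a *Newton iteration* if Step 4 is executed, and a *search iteration* otherwise. As in [9], a single direction is selected at each iteration. Each eigenspace in Step 3 has its own probe length, which may be much larger than $\rho_k$. This lets the method detect cubic descent beyond a region of small positive curvature.

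Every iteration satisfies

$$f_{k+1}\le f_k-\|x_{k+1}-x_k\|^4, \tag{2.3}$$

so the iterates remain in $\Omega$. Since $\mu_i\ge\rho_k^2$, search iterations also satisfy

$$\rho_k\le\sigma_k\le1,\qquad \|x_{k+1}-x_k\|\le\sigma_k. \tag{2.4}$$

The next lemma shows that the linesearch terminates and bounds the resulting decrease.

**LEMMA 2.1** *Let $f\in C^2$, let $\Omega$ be compact, and assume Conditions 1 and 2. Then Step 2 terminates, and there is a positive function $c(\cdot)$ such that $f_k-f_{k+1}\ge c(\sigma_k)$ at every search iteration. If $f\in C^4$, one may take $c(\sigma)=c_*\sigma^4$ with $c_*=(36000L^2)^{-4}$.*

*Proof.* A successful probe decreases $f$ by at least $\sigma_k^4$. It therefore suffices to bound $\alpha$ from below in Step 2. Write $\rho=\rho_k$, and for $p\in P_k$ put

$$\phi(t)=\frac{f(x_k+tp)-f_k}{\rho^4},\qquad b=\frac{g_k^Tp}{\rho^4},\qquad h=\frac{p^TH_kp}{\rho^4}\le1 .$$

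A dyadic $t$ is acceptable if $\min\phi(\pm t)+t^4\le0$.

Take $p$ from Condition 2(a). For $0<t\le1$, Taylor's theorem gives

$$\min\phi(\pm t)\le-|b|t+\tfrac12t^2\big(h+\omega_2(t)/\rho^2\big).$$

Since $h\le-1$ or $|b|\ge a(\rho)$, every dyadic $t$ below a positive threshold depending only on $\rho$ is acceptable. This proves the first assertion.

Now let $f\in C^4$ and take $p$ from Condition 2(b). Put $\tau=T_k[p]^3/\rho^4$ and $q(t)=bt+\tau t^3/6$. As $1+L/24\le2L$,

$$\min\phi(\pm t)+t^4\le-|q(t)|+\tfrac12ht^2+2Lt^4 .$$

There are three cases.

(i) If $h\le-1$, every dyadic $t\le1/(2\sqrt L)$ is acceptable.

(ii) If $|b|\ge a_*$, let $t$ be the largest dyadic number not exceeding $a_*/(9L)$. The identity $8q(t/2)-q(t)=3bt$ gives

$$\max\{|q(t)|,|q(t/2)|\}\ge a_*t/3\ge3Lt^2\ge\tfrac12t^2+2Lt^4 .$$

Hence $t$ or $t/2$ is acceptable.

(iii) If $|b|<a_*$ and $|\tau|\ge24L$, then $|q(1)|\ge3L$, and $t=1$ is acceptable.

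In each case $\alpha\ge a_*/(36L)$, and (2.1) gives the stated constant. ∎

## 3. CONVERGENCE ANALYSIS

Our main result is the following.

**THEOREM 3.1** *Let $f\in C^2$, let the level set $\Omega$ be compact, and let $\{x_k\}$ be generated by the algorithm from $x_0\in\Omega$ under Conditions 1 and 2.*

*(i) Every limit point is second-order critical.*

*(ii) If $f\in C^3$, every limit point is third-order critical.*

*(iii) Let $f\in C^r$ for an integer $r\ge4$. Let $m\in\{1,\dots,n\}$ bound $\dim\ker H(x)$ over the second-order critical points $x\in\Omega$, and define $\kappa$ by (1.3). There is a constant $C$, independent of $x_0\in\Omega$, such that for every $\varepsilon\in(0,1]$ some $x_k$ with $k\le C\varepsilon^{-\kappa}$ satisfies (1.2) with $\Lambda=213L\sqrt n$. In particular, if $f\in C^\infty$, this holds with $k\le C_\delta\,\varepsilon^{-1-\delta}$ for every $\delta>0$.*

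*(iv) If $f$ is real analytic, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a third-order critical point.*

The proof uses two lemmas. The first shows that if all probes fail, then the third derivative is controlled in every direction.

**LEMMA 3.2** *Let $f\in C^3$ and $\psi(t)=(60+L)t+5\omega_3(2t)$. At a Newton iteration, every unit vector $u=\sum_i\xi_iv_i$ satisfies*

$$|T_k[u]^3|\le3\sum_{i=1}^n|\xi_i|\,\psi(\sqrt{\mu_i}). \tag{3.1}$$

*If $f\in C^4$, then*

$$|T_k[u]^3|\le213L\sqrt n\,(u^TM_ku)^{1/2}. \tag{3.2}$$

*Proof.* We drop the index $k$ and first show that

$$|T[v_i,y,z]|\le\psi(\sqrt{\mu_i})\,\|y\|\,\|z\|\qquad(y,z\in V_i). \tag{3.3}$$

If $\mu_i>1$, this follows from $\|T\|\le L$. Otherwise put $t=t_i$, so that $\rho\le t<2\sqrt{\mu_i}$.

Let $d$ be one of the six probe vectors. Since $d\in V_i$ and $\|d\|\le1$, we have $d^THd\le d^TMd\le t^2$. Condition 1 and the Cauchy–Schwarz inequality give $|g^Td|\le\rho^2t/8\le t^3/8$. Both $d$ and $-d$ failed (2.2), so

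$$-t^4<\tfrac18t^4+\tfrac12t^4-\tfrac16t^3|T[d]^3|+\tfrac16t^3\omega_3(t).$$

Thus $|T[d]^3|\le10t+\omega_3(t)$. The identity

$$6T[v_i,w_i,w_i]=8T\big[\tfrac12(v_i+w_i)\big]^3+8T\big[\tfrac12(v_i-w_i)\big]^3-2T[v_i]^3$$

then yields $|T[v_i,w_i,w_i]|\le30t+3\omega_3(t)$.

The matrix $(H(x+tv_i)-H)/t$ differs from $T[v_i,\cdot,\cdot]$ by at most $\omega_3(t)$ in norm. By the choice of $w_i$, every unit $w\in V_i$ therefore satisfies

$$|T[v_i,w,w]|\le30t+5\omega_3(t)\le\psi(\sqrt{\mu_i}).$$

The bilinear form $T[v_i,\cdot,\cdot]$ is symmetric, so (3.3) follows.

Now put $u_0=0$ and $u_i=\sum_{j\le i}\xi_jv_j\in V_i$. Then

$$T[u_i]^3-T[u_{i-1}]^3=\xi_i\big(T[v_i,u_i,u_i]+T[v_i,u_i,u_{i-1}]+T[v_i,u_{i-1},u_{i-1}]\big).$$

Summing over $i$ and using (3.3) proves (3.1). If $f\in C^4$, then $\psi(t)\le71Lt$, and the Cauchy–Schwarz inequality gives (3.2). ∎

The second lemma limits the values that $f$ can take where its gradient is small. We use the following theorem of Yomdin ([15]; see also [16, Chapter 1]).

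> For all positive integers $m,d$ there is a number $Y(m,d)$ with the following property. If $Q$ is a polynomial of degree at most $d$ on $\mathbb R^m$, $B$ is a ball of radius $h$, and $\gamma>0$, then $\{Q(y): y\in B,\ \|\nabla Q(y)\|\le\gamma\}$ can be covered by $Y(m,d)$ intervals of length $\gamma h$.

We combine Yomdin's Taylor approximation argument with the standard elimination of nondegenerate variables.

**LEMMA 3.3** *Under the hypotheses of Theorem 3.1(iii), there are an open set $U$ containing all second-order critical points in $\Omega$ and a constant $C$ such that, for every $\gamma\in(0,1]$, the set*

$$\{f(x): x\in U,\ \|g(x)\|\le\gamma\}$$

*can be covered by at most $C\gamma^{-m/(r-1)}$ intervals of length $\gamma^{r/(r-1)}$.*

*Proof.* The second-order critical points in $\Omega$ form a compact set, so it suffices to treat a neighbourhood of one of them, $x_*$. The constants $C_j$ below do not depend on $\gamma$.

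Choose orthonormal coordinates $x=(y,z)$ centred at $x_*$, where $y\in\mathbb R^m$ corresponds to the $m$ smallest eigenvalues of $H(x_*)$. Then $\nabla_{zz}f(x_*)\succ0$. By the implicit function theorem there are open balls $B_y,B_z$ about the origin and $\beta>0$ such that:

- $\nabla_{zz}f\succeq\beta I$ on $B_y\times B_z$;
- the equation $\nabla_zf(y,z(y))=0$ has a $C^{r-1}$ solution $z(y)\in B_z$, defined on a neighbourhood of the closure of $B_y$.

Put $\varphi(y)=f(y,z(y))$. If $m=n$, the variable $z$ is absent and $\varphi=f$. Since $\nabla\varphi(y)=\nabla_yf(y,z(y))$ is $C^{r-1}$, the function $\varphi$ is $C^r$.

Let $(y,z)\in B_y\times B_z$ satisfy $\|g(y,z)\|\le\gamma$. Strong convexity in $z$ gives $\|z-z(y)\|\le\gamma/\beta$, whence

$$\|\nabla\varphi(y)\|\le C_1\gamma,\qquad |f(y,z)-\varphi(y)|\le C_1\gamma^2. \tag{3.4}$$

Set $h=\gamma^{1/(r-1)}$, so that $\gamma\le h\le1$. Cover $B_y$ by at most $C_2h^{-m}$ balls of radius $h$ centred in $B_y$. Let $B$ be one of them, and let $Q$ be the Taylor polynomial of $\varphi$ of degree $r-1$ at its centre. On $B\cap B_y$,

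$$|\varphi-Q|\le C_3h^r=C_3\gamma h,\qquad \|\nabla\varphi-\nabla Q\|\le C_3h^{r-1}=C_3\gamma .$$

If the point in (3.4) has $y\in B$, it follows that

$$\|\nabla Q(y)\|\le C_4\gamma,\qquad |f(y,z)-Q(y)|\le C_4\gamma h .$$

By Yomdin's theorem, these values $f(y,z)$ lie in $Y(m,r-1)$ intervals of length $3C_4\gamma h$. Cover each interval by a bounded number of intervals of length $\gamma h=\gamma^{r/(r-1)}$, and sum over the balls. ∎

*Proof of Theorem 3.1.* We begin by showing that $\rho_k\to0$. The function $f$ is bounded below, so by Lemma 2.1 each dyadic number occurs as $\sigma_k$ only finitely often. Given $\eta>0$, we therefore have $\rho_{k+1}\le\max(\eta,\rho_k/2)$ for all large $k$. This proves the claim.

Consequently, every sufficiently late search iteration has $\rho_{k+1}<1$, and by (2.4)

$$\rho_{k+1}=2\sigma_k\ge2\rho_k,\qquad \|x_{k+1}-x_k\|\le\sigma_k\le\rho_{k+1}-\rho_k. \tag{3.5}$$

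Hence there are infinitely many Newton iterations. If $k$ is large and $k'\ge k$ is the first Newton iteration from $k$ onwards, then (3.5) gives $\|x_{k'}-x_k\|\le\rho_{k'}$, which tends to zero. Thus every limit point $x_*$ is the limit of $x_k$ along a sequence $K$ of Newton iterations.

*Part (i).* For $k\in K$, Condition 1 gives

$$H_k\succeq-\rho_k^2I,\qquad \|x_{k+1}-x_k\|\le\rho_k,\qquad \|g_{k+1}\|\le\rho_k^3 .$$

Passing to the limit, $H(x_*)\succeq0$ and $g(x_*)=0$.

*Part (ii).* Let $u\in\ker H(x_*)$ be a unit vector. Along $K$ we have $\sum_i\xi_i^2\mu_i=u^TM_ku\to0$. Fix $\eta>0$ and consider the sum in (3.1). Each term with $\sqrt{\mu_i}\le\eta$ is at most $\psi(\eta)$. In every other term, $|\xi_i|\le(u^TM_ku)^{1/2}/\eta\to0$, while $\psi(\sqrt{\mu_i})$ stays bounded. Therefore $|T(x_*)[u]^3|\le3n\psi(\eta)$. Letting $\eta\to0$ gives $T(x_*)[u]^3=0$.

*Part (iii).* For dyadic $\rho$, let $N(\rho)$ be the number of Newton iterations with $\rho_k=\rho$. Let $k<k'$ be two of them. Since $\rho_{k+1}=\rho/2$, some $j$ with $k<j<k'$ has $\rho_j<\rho\le\rho_{j+1}$. This is a search iteration with $\sigma_j\ge\rho/2$, so Lemma 2.1 gives

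$$f_{k+1}-f_{k'+1}\ge c_*\rho^4/16. \tag{3.6}$$

Writing $\Delta=\bar f-\min f$, we obtain

$$N(\rho)\le1+16\Delta/(c_*\rho^4). \tag{3.7}$$

The points $x_{k+1}$ produced by these iterations lie in $\Omega$ and satisfy

$$\|g_{k+1}\|\le\rho^3,\qquad H_{k+1}\succeq-(\rho^2+L\rho)I .$$

The compact set $\Omega\setminus U$ contains no second-order critical point. Hence these points lie in $U$ whenever $\rho$ is below a threshold independent of $x_0$.

For such $\rho$, apply Lemma 3.3 with $\gamma=\rho^3$. By (3.6), each covering interval contains at most $1+16c_*^{-1}\rho^{3r/(r-1)-4}$ of the values $f_{k+1}$. The exponent here is nonpositive because $r\ge4$. Consequently

$$N(\rho)\le C(1+16c_*^{-1})\,\rho^{-1-3(m-1)/(r-1)} .$$

Together with (3.7), which also covers the finitely many larger scales, this gives

$$N(\rho)\le C'\rho^{-\kappa}\qquad\text{for every dyadic }\rho, \tag{3.8}$$

with $C'$ independent of $x_0$.

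Now choose the dyadic $\rho$ with $\varepsilon/4<\rho\le\varepsilon/2$, and let $k$ be the first Newton iteration with $\rho_k=\rho$. The scale starts at 1, tends to zero, and decreases only by halving at Newton iterations. So $k$ exists, $k\ge1$, and $\rho_j\ge\rho$ for all $j\le k$.

Iteration $k-1$ is also a Newton iteration, since otherwise $\rho=2\sigma_{k-1}\ge2\rho_{k-1}\ge2\rho$. Condition 1 at iteration $k-1$ gives $\|g_k\|\le(2\rho)^3\le\varepsilon^3$. Since $2\rho^2\le\varepsilon^2$, Condition 1 and (3.2) at iteration $k$ give the other two inequalities in (1.2).

It remains to count the iterations before $k$.

- By (3.8) and $\kappa\ge1$, there are at most $C'\sum_{l\ge0}(2^l\rho)^{-\kappa}\le2C'\rho^{-\kappa}$ Newton iterations.
- By Lemma 2.1, at most $\Delta/c_*$ search iterations have $\rho_j=1$.
- Every other search iteration at least doubles the scale. As $\rho_k\le\rho_0$, these are no more numerous than the Newton iterations.

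Thus $k\le4C'(4/\varepsilon)^{\kappa}+\Delta/c_*$. If $f\in C^\infty$, take $m=n$ and $r\ge4$ so large that $3(n-1)/(r-1)\le\delta$.

*Part (iv).* Łojasiewicz's inequality (see [1], where it is applied to descent methods) states that near any point $x_*$ an analytic function satisfies $|f(x)-f(x_*)|^\theta\le C\|g(x)\|$ for some $\theta\in(0,1)$ and $C>0$. The set of limit points is compact, and $f$ equals $f_*=\lim f_k$ on it. A finite cover therefore gives $\theta\in(0,1)$ and $C$ such that

$$(f_k-f_*)^\theta\le C\|g_k\|\qquad\text{for all large }k .$$

An iteration with $\rho_k=\rho$ has $k\ge\log_2(1/\rho)$. So, for small $\rho$, the values in (3.6) lie between $f_*$ and $f_*+(C\rho^3)^{1/\theta}$, and

$$N(\rho)\le1+C''\rho^{3/\theta-4}.$$

Since $3/\theta-3>0$, the sum $S=\sum_{\rho\text{ dyadic}}\rho N(\rho)$ is finite. The Newton steps have total length at most $S$. The decreases of the scale add up to $S/2$, so its increases add up to at most $1+S/2$. By (3.5), the search steps also have finite total length. The sequence therefore converges, and part (ii) applies to its limit. ∎

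If only (3.7) is used, the same count gives $k=O(\log(2/\varepsilon)+L^8\Delta\varepsilon^{-4})$ with an absolute constant. This bound remains available when the constant of Lemma 3.3 is large.

## 4. COMPUTATION OF THE SEARCH DIRECTIONS

We now implement Step 1, omitting the index $k$. If $H$ has a unit eigenvector $v$ with eigenvalue below $-\rho^2$, we return the negative curvature direction $P=\{\rho v\}$. This satisfies Condition 2.

Otherwise $M=H+2\rho^2I\succeq\rho^2I$. Write

$$\|u\|_M=(u^TMu)^{1/2},\qquad \widehat u=\rho^2u/\|u\|_M\quad(u\ne0),\qquad \nu=(g^TM^{-1}g)^{1/2}.$$

We try to solve $G(y):=g(x+y)+2\rho^2y=0$ by the Newton iteration with the fixed matrix $M$:

$$y_0=0,\qquad e_j=-M^{-1}G(y_j),\qquad y_{j+1}=y_j+e_j .$$

Thus $e_0$ is the regularized Newton direction and $\|e_0\|_M=\nu$.

If $\nu>\rho^2/8$, return $P=\{\widehat e_0\}$. Otherwise perform the following tests for $j=0,1,\dots$

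**(A)** If $\|G(y_j)\|\le\rho^3/2$, stop. Return $s=y_j$ if $f(x+y_j)\le f(x)-\|y_j\|^4$, and return $P=\{\widehat e_0,\widehat y_j\}$ if not.

**(B)** Otherwise compute $y_{j+1}$ and $e_{j+1}$. If $\|e_{j+1}\|_M>\frac13\|e_j\|_M$, put $z=y_j+\frac12e_j$, stop, and return

$$P=\{\widehat e_0\}\cup\big\{\tfrac13(\widehat z\pm\widehat e_j\pm\widehat e_{j+1})\big\},$$

with all four choices of signs.

**LEMMA 4.1** *Let $f\in C^2$, let $\Omega$ be compact, and let $x\in\Omega$. The procedure is well defined, stops after $O(\log(2L/\rho))$ gradient evaluations, and satisfies Conditions 1 and 2.*

*Proof.* Every direction returned after $M$ has been formed has $\|p\|_M\le\rho^2$. Hence $\|p\|\le\rho$ and $p^THp\le\rho^4$. With $b=\nu/\rho^2$, we also have, when $\nu>0$,

$$|g^T\widehat e_0|=b\rho^4. \tag{4.1}$$

This settles the case $b>1/8$. If $\nu=0$, test (A) returns $s=0$ at once. Assume therefore that $0<b\le1/8$.

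*Termination and Condition 1.* When index $j$ is reached, $\|e_i\|_M\le3^{-i}\nu$ for all $i\le j$. Every point $y$ of the segment $[y_j,y_{j+1}]$ thus satisfies

$$\|y\|_M\le\tfrac32\nu,\qquad \|y\|\le\tfrac32b\rho,\qquad\text{and, if }j\ge1,\quad\|y-e_0\|_M\le\tfrac12\nu. \tag{4.2}$$

All vectors that we normalize are nonzero. For $y_j$ in (A), this follows from the failure of the decrease test. For $e_j$ and $e_{j+1}$ in (B), it follows from the two stopping tests. For $z$, it follows from (4.2), or from $z=e_0/2$ if $j=0$.

The estimate $\|G(y_j)\|\le\|M\|^{1/2}3^{-j}\nu$ gives the bound on the number of evaluations. If $s$ is returned, then $\|s\|\le3\rho/16$ and

$$\|g(x+s)\|\le\tfrac12\rho^3+2\rho^2\|s\|\le\rho^3 .$$

The remaining parts of Condition 1 hold by construction.

*Consequences of returning a set.* Suppose first that (A) returns a set. Then $j\ge1$. Put $y=y_j$ and

$$R=f(x+y)-f(x)-g^Ty-\tfrac12y^THy .$$

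By (4.2),

$$g^Ty+\tfrac12\|y\|_M^2=\tfrac12\big(\|y-e_0\|_M^2-\nu^2\big)\le-\tfrac38\nu^2 .$$

The failed test and $\|y\|\le\rho$ then give

$$-\rho^2\|y\|^2<f(x+y)-f(x)\le-\tfrac38\nu^2-\rho^2\|y\|^2+R .$$

Hence

$$R>\tfrac38\nu^2\ge\tfrac16\|y\|_M^2. \tag{4.3}$$

Suppose next that (B) returns a set, and put

$$E=\int_0^1\big(H(x+y_j+te_j)-H\big)\,dt .$$

Then $-Me_{j+1}=G(y_{j+1})-G(y_j)-Me_j=Ee_j$, so

$$|\widehat e_{j+1}^{\,T}E\,\widehat e_j|=\rho^4\,\frac{\|e_{j+1}\|_M}{\|e_j\|_M}>\tfrac13\rho^4. \tag{4.4}$$

*Condition 2(a).* Let $\omega=\omega_2(\frac32b\rho)$. In case (A), $R\le\omega\|y\|_M^2/(2\rho^2)$. In case (B), $\|E\|\le\omega$. Either of (4.3) and (4.4) therefore forces $\omega>\rho^2/3$. Since $\omega_2(t)\to0$ as $t\to0$, the number $b$ is bounded below by a positive function of $\rho$. By (4.1), Condition 2(a) holds.

*Condition 2(b).* Let $f\in C^4$. By (4.1) we may assume $b<a_*=1/(1000L)$.

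In case (A), Taylor's theorem and (4.2) give

$$R-\tfrac16T[y]^3\le\tfrac1{24}L\|y\|^4\le\tfrac3{32}Lb^2\|y\|_M^2\le\tfrac1{12}\|y\|_M^2 .$$

With (4.3), this yields $T[y]^3\ge\frac12\|y\|_M^2$. Therefore

$$T[\widehat y]^3\ge\frac{\rho^6}{2\|y\|_M}\ge\frac{\rho^4}{3b}\ge24L\rho^4 .$$

In case (B), Taylor's theorem and (4.2) give

$$\|E-T[z,\cdot,\cdot]\|\le\tfrac12L\big(\tfrac32b\rho\big)^2\le\rho^2/12 .$$

So (4.4) implies $|T[z,\widehat e_j,\widehat e_{j+1}]|\ge\rho^4/4$. Since $\|z\|_M\le\frac32b\rho^2$, we obtain

$$|T[\widehat z,\widehat e_j,\widehat e_{j+1}]|\ge\rho^4/(6b).$$

The polarization identity

$$\sum_{\zeta,\zeta'=\pm1}\zeta\zeta'\,T[u+\zeta v+\zeta'w]^3=24\,T[u,v,w]$$

now shows that one of the four combined directions satisfies $|T[p]^3|\ge\rho^4/(27b)\ge24L\rho^4$. ∎

For $f\in C^4$, an iteration therefore uses at most $n+1$ Hessians, at most $n+1$ symmetric eigenvalue decompositions, $O(\log(2L/\rho_k))$ gradients and $O(n+\log L)$ function values. The scale exceeds $\varepsilon/4$ up to the iteration found in Theorem 3.1(iii). For a fixed objective, the total number of evaluations is thus $O(\varepsilon^{-\kappa}\log(2/\varepsilon))$.

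## 5. SHARPNESS OF THE EXPONENT

Given $c\in(0,1]$, call a step from $x$ to $x+s$ *$c$-admissible* if

$$f(x)-f(x+s)\ge c\,\min\Big\{\|s\|^4,\ \max_{0\le t\le1}|f(x+ts)-f(x)|\Big\}. \tag{5.1}$$

By (2.3), the steps of our algorithm are 1-admissible. So is every step along which $f$ is nonincreasing, such as a linesearch to the first local minimizer along a descent direction. The directions may be chosen with complete knowledge of $f$. What (5.1) excludes are long steps across a ridge or a dip for comparatively little gain.

For an integer $q\ge3$, consider the Rosenbrock-type polynomial

$$f(y,z)=(z-y^2)^2+y^{2q},\qquad \Omega=\{f\le1\}\subset\mathbb R^2. \tag{5.2}$$

Its only critical point is the origin, where the Hessian has nullity one. Theorem 3.1(iii) gives the bound $O(\varepsilon^{-1})$, uniformly over $x_0\in\Omega$.

**THEOREM 5.1** *For the function (5.2) and $c\in(0,1]$ there is $c'>0$ with the following property. For every sufficiently small $\varepsilon>0$ there is $x_0\in\Omega$ from which any sequence of $c$-admissible steps needs at least*

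$$c'\,\varepsilon^{-1+3/(2q-1)}$$

*steps to reach a point with $\|g\|\le\varepsilon^3$.*

*Proof.* Let a step $s$ have first component $h$, and put $\phi(t)=f(x+ts)$. The first term of (5.2) contributes $24h^4$ to $\phi^{(4)}$, and the second contributes a nonnegative amount. The fourth difference of $\phi$ on $[0,1]$ with spacing $1/4$ is therefore at least $24h^4/256$. It is also at most $16\max_{0\le t\le1}|\phi(t)-\phi(0)|$. Thus (5.1) implies

$$f(x)-f(x+s)\ge ch^4/171. \tag{5.3}$$

Define $\ell$ by $(\ell/2)^{2q-1}=\varepsilon^3$, and assume $\varepsilon$ is so small that $\ell\le1$. Start from $x_0=(\ell,\ell^2)$, where $f=\ell^{2q}$.

We have $\partial_yf+2y\,\partial_zf=2qy^{2q-1}$, and $|y|\le1$ on $\Omega$. Hence $\|g(y,z)\|\ge|y|^{2q-1}$ on $\Omega$, and a point of $\Omega$ with $\|g\|\le\varepsilon^3$ has $|y|\le\ell/2$.

Suppose such a point is reached in $K$ steps with first components $h_k$. Hölder's inequality and (5.3) give

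$$(\ell/2)^4\le\Big(\sum_{k<K}|h_k|\Big)^4\le K^3\sum_{k<K}h_k^4\le171K^3\ell^{2q}/c .$$

Thus $K\ge(c/2736)^{1/3}\ell^{-(2q-4)/3}$. Substituting the value of $\ell$ proves the claim. ∎

Since $q$ is arbitrary, no method with $c$-admissible steps, for a fixed $c$, has a bound of the kind in Theorem 3.1(iii) with an exponent below 1. This is so even for polynomials in two variables with $m=1$.

## 6. CONCLUSIONS

On a compact level set, a linesearch method that uses no derivatives beyond the Hessian can retain the guarantee of [9] for $C^2$ objectives and have only third-order critical limit points for $C^3$ objectives. For $C^\infty$ objectives it reaches (1.2) in $O(\varepsilon^{-1-\delta})$ iterations, and the exponent 1 is optimal in the sense of Section 5.

We do not know whether (1.3) is sharp when $m\ge2$ and $r$ is finite. The method uses exact eigenvalue decompositions, and we have not tested it numerically. A matrix-free version, comparable with the conjugate gradient implementation in [9], remains to be developed.

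## References

[1] Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, **16**, 531–547.

[2] Anandkumar, A. and Ge, R. (2016). Efficient approaches for escaping higher order saddle points in non-convex optimization. *Conference on Learning Theory*, PMLR **49**, 81–102.

[3] Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A. and Toint, Ph. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, **163**, 359–368.

[4] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2017). "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *International Conference on Machine Learning*, PMLR **70**, 654–663.

[5] Carmon, Y., Duchi, J. C., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120.

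[6] Cartis, C., Gould, N. I. M. and Toint, Ph. L. (2020). Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM Journal on Optimization*, **30**, 513–541.

[7] Curtis, F. E. and Robinson, D. P. (2019). Exploiting negative curvature in deterministic and stochastic optimization. *Mathematical Programming*, **176**, 69–94.

[8] Doikov, N. and Grapiglia, G. N. (2025). On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992.

[9] Gould, N. I. M., Lucidi, S., Roma, M. and Toint, Ph. L. (2000). Exploiting negative curvature directions in linesearch methods for unconstrained optimization. *Optimization Methods and Software*, **14**, 75–98.

[10] Gratton, S., Sim, C.-K. and Toint, Ph. L. (2024). Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$. arXiv:2408.09124.

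[11] He, C. and Zhang, S. (2026). Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256.

[12] He, S., Li, Z. and Zhang, S. (2010). Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. *Mathematical Programming*, **125**, 353–383.

[13] Nesterov, Yu. (2021). Superfast second-order methods for unconstrained convex optimization. *Journal of Optimization Theory and Applications*, **191**, 1–30.

[14] Royer, C. W. and Wright, S. J. (2018). Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. *SIAM Journal on Optimization*, **28**, 1448–1477.

[15] Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, **264**, 495–515.

[16] Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, Berlin.

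[17] Zhou, H., Sugiyama, M. and Suzuki, T. (2026). Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.

[18] Zhou, Y., Wang, Z. and Liang, Y. (2018). Convergence of cubic regularization for nonconvex optimization under KL property. arXiv:1808.07382.

[19] Zhu, X., Han, J. and Jiang, B. (2022). An adaptive high order method for finding third-order critical points of nonconvex optimization. *Journal of Global Optimization*, **84**, 369–392.
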